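\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{Necessary and sufficient conditions for the existence and uniqueness of the minimum mean square estimator for a sublinear operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ji and Sun proved that a bounded random variable has a unique minimum mean square estimator when the sublinear operator is continuous from above and proper. We replace these hypotheses by necessary and sufficient ones. For the upper expectation of any family of atomless probabilities, all problems of finite risk have exactly one solution if and only if every event of positive upper probability has positive lower probability. For an arbitrary sublinear operator, if the bounded signal and the observation may involve an independent noise, this positivity is equivalent to uniqueness, and continuity from below is equivalent to existence for all countably valued observations. If the operator majorizes one probability or is defined on an $L^\infty$ space, the two conditions give existence, uniqueness and a quadratic error bound in every problem of finite risk. For analytic families on Polish spaces, again with noise, existence in all problems is equivalent to domination. As a consequence, a Borel estimator can fail to exist under a $G$-expectation.
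\end{abstract}

\section{Introduction}

Under a single probability, the projection theorem in $L^2$ gives each square integrable signal $\xi$ exactly one best approximation that is measurable with respect to a given $\sigma$-algebra $\mathcal C$. When the expectation is replaced by a sublinear operator $\rho$, one minimizes $\rho[(\xi-\eta)^2]$ over $\mathcal C$-measurable $\eta$. There is no longer an inner product, and neither existence nor uniqueness is automatic.

Ji and Sun \cite[Theorems 3.2 and 3.6]{JS} proved both for bounded $\xi$, provided that $\rho$ is continuous from above and proper. This means that $\rho$ is the upper expectation of a convex family of equivalent probabilities whose densities form a weakly compact set. They also noted that domination of the family suffices for existence. Ji, Kong and Sun \cite{JKS} admitted $\xi\in L^{4+2\epsilon}$, for proper and stable families with densities bounded in $L^{1+2/\epsilon}$. Ji, Kong, Sun and Zhang \cite{JKSZ} treated convex operators on $L^p$ and Kalman--Bucy filtering. Without a reference measure, Borel minimizers are known in particular models, such as adversarial classification \cite{FN,GJK}. The related testing problem is studied in \cite{KK,LRR}.

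The cited theorems on estimation give sufficient conditions. Our purpose is to find out which sublinear operators actually have the properties in question. Call $\rho$ \emph{strictly positive} if $\rho(I_A)>0$ implies $\rho(-I_A)<0$. We show that for the upper expectation of any family of probabilities, strict positivity alone gives existence and uniqueness whenever the minimal risk is finite. No compactness, stability or further moment is needed. If the probabilities are atomless, the condition is also necessary (Theorems \ref{growth} and \ref{atomless}).

To treat operators which have atoms, or which are not represented by probabilities, we allow the signal and the observation to depend on an independent uniform noise. The hypotheses of \cite{JS} are preserved by this enlargement. Requiring each property for all bounded signals on the enlarged space, we prove the following.
\begin{itemize}
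\item For every sublinear operator, uniqueness is equivalent to strict positivity, and existence for countably valued observations is equivalent to continuity from below. If $\rho$ majorizes one probability or is defined on an $L^\infty$ space, the two conditions together are equivalent to existence and uniqueness for all observations. This is our main result, Theorem \ref{main}.
\item For operators on $L^\infty$, and for upper expectations of analytic families on Polish spaces, existence for all observations is equivalent to representation by a dominated family (Theorem \ref{domination}).
\item For every sublinear operator, the hypotheses of \cite{JS} are equivalent to a stronger conclusion: the estimator exists, and all uniformly bounded minimizing sequences converge to it in mean square (Theorem \ref{wellposed}).
\end{itemize}

Some of the ideas have precedents. Strict monotonicity is a known source of uniqueness for best approximation in Banach lattices \cite{Kurc}. For linear functionals, the link between countable additivity and conditioning on countable partitions appears in the theory of conglomerability \cite{SSK}. Blackwell \cite{Bl} used Baire category to show that limits in probability cannot be identified by a Borel rule. Other borrowed arguments are credited where they are used.

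Section 2 fixes the notation and states the problem. Section 3 contains the existence and uniqueness theorems. Section 4 characterizes domination and continuity from above. Section 5 discusses the hypotheses by examples and treats the $G$-expectation. The classical results that we quote are stated in Appendix A.

\section{Problem formulation}

\subsection{Preliminary}

Let $(\Omega,\mathcal F)$ be a measurable space and $\mathbb F$ the space of bounded measurable real functions. Probabilities are always countably additive, and $\mathbb N=\{1,2,\dots\}$.

\begin{definition}
A sublinear operator is a map $\rho:\mathbb F\to\mathbb R$ which is monotone, constant preserving, subadditive and positively homogeneous. It is the upper expectation of a family $\mathcal P$ of probabilities if $\rho(X)=\sup_{P\in\mathcal P}E_P[X]$ on $\mathbb F$. The family is dominated if its members are absolutely continuous with respect to one probability.
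\end{definition}

We have $\rho(X+c)=\rho(X)+c$ for constants $c$. By the Hahn--Banach theorem, $\rho(X)$ is the maximum of $L(X)$ over the linear functionals $L\le\rho$. These functionals are positive and satisfy $L(1)=1$. For measurable $Z\ge0$ put $\rho(Z)=\sup_k\rho(Z\wedge k)$. This extension is monotone, subadditive and positively homogeneous, and it commutes with adding nonnegative constants. Set
\[
V(A)=\rho(I_A),\qquad v(A)=-\rho(-I_A)=1-V(A^c).
\]
Then $0\le v\le V$. Subadditivity, applied to $Z\wedge k$, gives
\begin{equation}\label{increment}
\rho(Z+\epsilon I_A)\ge\rho(Z)+\epsilon v(A),\qquad Z\ge0,\ \epsilon>0.
\end{equation}
An event $A$ is \emph{polar} if $V(A)=0$. Changing a function on a polar set does not change its value under $\rho$. We say that $\rho$ is \emph{defined on $L^\infty(P_0)$} if all $P_0$-null sets are polar.

\begin{definition}
A sublinear operator $\rho$

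(i) is continuous from below if $X_n\uparrow X$ in $\mathbb F$ implies $\rho(X_n)\uparrow\rho(X)$;

(ii) is continuous from above if $X_n\downarrow0$ in $\mathbb F$ implies $\rho(X_n)\downarrow0$;

(iii) is strictly positive on a sub $\sigma$-algebra $\mathcal C$ if $v(A)>0$ for every nonpolar $A\in\mathcal C$, and strictly positive if this holds with $\mathcal C=\mathcal F$;

(iv) satisfies (R) if there is a probability $P_0$ such that $P_0(A)=0$ implies $v(A)=0$.
\end{definition}

Condition (R) concerns $v$ and not $V$, so it is much weaker than domination. It holds if $E_{P_0}\le\rho$ for a single probability $P_0$, hence for every upper expectation. It also holds for every operator defined on $L^\infty(P_0)$.

If $\rho$ is continuous from below, its extension is continuous along increasing sequences of nonnegative functions. Countable unions of polar sets are then polar, and Fatou's inequality $\rho(\liminf_n Z_n)\le\liminf_n\rho(Z_n)$ holds for $Z_n\ge0$.

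\begin{remark}\label{proper}
Suppose that $\rho$ is continuous from above. Then every linear $L\le\rho$ is given by a probability, so $\rho$ is continuous from below and satisfies (R). Properness in the sense of \cite{JS} means that these probabilities are all equivalent. Since $V(A)$ and $v(A)$ are the maximum and the minimum of $L(I_A)$, such an operator is proper exactly when it is strictly positive.
\end{remark}

\begin{definition}
The noisy extension of $\rho$ is the sublinear operator
\[
\tilde\rho(X)=\rho\Big(\int_0^1X(\cdot,u)\,du\Big)
\]
on the bounded measurable functions on $(\Omega\times[0,1],\mathcal F\otimes\mathcal B[0,1])$.
\end{definition}

If $\rho$ is the upper expectation of $\mathcal P$, then $\tilde\rho$ is the upper expectation of $\{P\otimes du:P\in\mathcal P\}$. On functions of $\omega$ alone, $\tilde\rho$ agrees with $\rho$. Let $s(u)=1$ for $u\le1/2$ and $s(u)=-1$ otherwise. Then
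\begin{equation}\label{coin}
\tilde\rho\big[(s\sqrt m-\eta)^2\big]=\rho(m+\eta^2),\qquad m,\eta\in\mathbb F,\ m\ge0.
\end{equation}

\begin{lemma}\label{inherit}
Continuity from below, continuity from above, strict positivity and (R) each pass from $\rho$ to $\tilde\rho$.
\end{lemma}

\begin{proof}
For the first two, use monotone convergence in $u$. For an event $A\subset\Omega\times[0,1]$, let $g(\omega)$ be the Lebesgue measure of its section at $\omega$. If $\rho(g)>0$, then $\{g>\epsilon\}$ is nonpolar for some $\epsilon>0$, and strict positivity gives $-\rho(-g)\ge\epsilon v(g>\epsilon)>0$. If $P_0$ is as in (R) and $A$ is $P_0\otimes du$-null, then $0\le-\rho(-g)\le v(g>0)=0$.
\end{proof}

\subsection{Minimum mean square estimator}

Let $\mathcal C$ be a sub $\sigma$-algebra and $\xi$ a real measurable function. An \emph{estimator} is a real $\mathcal C$-measurable function $\eta$, and its risk is $J(\eta)=\rho[(\xi-\eta)^2]$.

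\begin{problem}\label{problem}
Find an estimator $\hat\eta$ whose risk equals $\alpha:=\inf_\eta J(\eta)$.
\end{problem}

A solution is called a minimum mean square estimator. Two estimators are identified if $\rho[(\eta-\eta')^2]=0$. When $\rho$ is continuous from below, this means equality outside a polar set. We call $\mathcal C$ \emph{discrete} if it is generated by a finite or countable partition.

If $|\xi|\le M$, truncating an estimator at $\pm M$ does not increase its risk. For bounded $\xi$, therefore, the value $\alpha$ and the existence question are the same as in \cite{JS}, where the estimators are bounded.

Problem \ref{problem} \emph{for $\tilde\rho$} is the same problem with $\xi$ and $\mathcal C$ on $\Omega\times[0,1]$. Every problem for $\rho$ is a special case of it.

\section{Existence and uniqueness results}

\subsection{Existence}

Without continuity from above, a least favourable probability is no longer guaranteed. We use instead the countably additive part of a least favourable linear functional.

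\begin{theorem}\label{growth}
Let $\rho$ be continuous from below, satisfy (R), and be strictly positive on $\mathcal C$. If $\alpha<\infty$, then Problem \ref{problem} has a solution $\hat\eta$. Moreover, there is a finite measure $Q$ on $\mathcal C$, whose null sets are exactly the polar sets in $\mathcal C$, such that every estimator $\eta$ satisfies
\begin{equation}\label{quadratic}
J(\eta)\ge\alpha+\int(\eta-\hat\eta)^2\,dQ.
\end{equation}
In particular the solution is unique.
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $\mathcal L$ be the vector space of real measurable $X$ with $\rho(|X|)<\infty$. The functional $p(X)=\rho(X^+)$ is sublinear on $\mathcal L$. The set
\[
K=\{X\in\mathcal L: X\ge(\xi-\eta)^2\text{ for some estimator }\eta\}
\]
is nonempty and convex. Theorem \ref{MO}, applied to $1+K$, gives a linear $L\le p$ with
\[
L(1)+\inf_KL=1+\alpha .
\]
Since $L(1)\le1$ and $\inf_KL\le\alpha$, both are equalities. The functional $L$ is positive, because $p$ vanishes on nonpositive functions. Also $L(I_A)=1-L(I_{A^c})$, so
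\begin{equation}\label{between}
v(A)\le L(I_A)\le V(A).
\end{equation}

\emph{Step 2.} Take $P_0$ from (R). By strict positivity, its null sets in $\mathcal C$ are polar. Among the polar sets in $\mathcal C$ there is one of maximal $P_0$-measure. Its complement is nonpolar, so we may condition $P_0$ on that complement. After this change, the $P_0$-null sets and the polar sets in $\mathcal C$ coincide.

For $A\in\mathcal C$ define the Yosida--Hewitt part \cite{YH}
\[
Q(A)=\inf\Big\{\sum_nL(I_{A_n}):A_n\in\mathcal C,\ A\subset\bigcup_nA_n\Big\}.
\]
By Carath\'eodory's construction, $Q$ is a measure on $\mathcal C$, and $Q(A)\le L(I_A)$. Thus $Q$ vanishes on polar sets. Approximation by simple functions gives $\int Z\,dQ\le L(Z)$ for all nonnegative $\mathcal C$-measurable $Z\in\mathcal L$.

Suppose that $Q(A)=0$ and $P_0(A)>0$. For each $k$, choose a cover of $A$ whose sum is less than $1/k$. Some finite union $D_k$ of its members satisfies $P_0(A\setminus D_k)<2^{-k-1}P_0(A)$. Then $D=A\cap\bigcap_kD_k$ has $P_0(D)>0$ and $L(I_D)=0$. By \eqref{between}, this contradicts strict positivity. Hence $Q$ has the stated null sets.

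\emph{Step 3.} Let $\eta,\eta'$ have finite risk and put $\bar\eta=(\eta+\eta')/2$. Since $L[(\xi-\bar\eta)^2]\ge\alpha$, the parallelogram identity gives
\[
\int(\eta-\eta')^2dQ\le L[(\eta-\eta')^2]\le2J(\eta)+2J(\eta')-4\alpha .
\]
Choose $\eta_n$ with $J(\eta_n)\le\alpha+4^{-n}$. The norms of $\eta_{n+1}-\eta_n$ in $L^2(Q)$ are summable, so $\eta_n$ converges outside a polar set to an estimator $\hat\eta$. Fatou's inequality gives $J(\hat\eta)=\alpha$, and therefore $L[(\xi-\hat\eta)^2]=\alpha$.

If $J(\eta)<\infty$, the polynomial $t\mapsto L[(\xi-\hat\eta-t(\eta-\hat\eta))^2]$ has its minimum at $t=0$. Its linear term vanishes, and $t=1$ yields
\[
J(\eta)\ge L[(\xi-\eta)^2]=\alpha+L[(\eta-\hat\eta)^2].
\]
This proves \eqref{quadratic}.
\end{proof}

We next show that continuity from below is forced by existence. The noise is used to add a quadratic penalty to the risk, and the weights of the penalty are chosen by Ekeland's principle.

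\begin{theorem}\label{below}
A sublinear operator $\rho$ is continuous from below if and only if Problem \ref{problem} for $\tilde\rho$ has a solution for every bounded $\xi$ and every discrete $\mathcal C$.
\end{theorem}

\begin{proof}
$\Rightarrow$ Since $\mathcal C$ is discrete, a uniformly bounded minimizing sequence has a pointwise convergent subsequence. Its limit is a solution by Lemma \ref{inherit} and Fatou's inequality.

$\Leftarrow$ Suppose that $\rho$ is not continuous from below. After an affine change, there are $0\le X_n\uparrow X\le1$ and $\gamma>0$ with $\rho(X_n)\le\rho(X)-2\gamma$ for all $n$. Let $N(\omega)$ be the first $n$ with $X_n(\omega)\ge X(\omega)-\gamma$. Then $X-I_{\{N>n\}}\le X_n+\gamma$, so
\begin{equation}\label{gap}
\rho(X+I_{\{N\le n\}})\le\rho(X)+1-\gamma,\qquad n\in\mathbb N.
\end{equation}

\emph{Step 1.} Let $\mathbb B=\{b\in\ell^1:b_n\ge2^{-n}\text{ for all }n\}$, a complete metric space. For $b\in\mathbb B$ and $a\in[0,1]^{\mathbb N}$ put
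\[
H_b(a)=\rho(X+a_N^2)+\sum_nb_n(1-a_n)^2,\qquad\Phi(b)=\inf_aH_b(a).
\]
The function $\Phi$ is $1$-Lipschitz. Taking $a=I_{\{1,\dots,n\}}$ and letting $n\to\infty$, we get from \eqref{gap}
\begin{equation}\label{upper}
\Phi(b)\le\rho(X)+1-\gamma,\qquad b\in\mathbb B.
\end{equation}
By Theorem \ref{Ek}, we can fix $b\in\mathbb B$ such that
\begin{equation}\label{ekeland}
\Phi(b')\le\Phi(b)+\frac{\gamma^2}{9}\|b'-b\|_1,\qquad b'\in\mathbb B.
\end{equation}

\emph{Step 2.} We claim that $H_b$ has no minimizer. Suppose that $\hat a$ is one, and fix $n$. The function $H_b(a)-b_n(a_n-\hat a_n)^2$ is convex in $a$. Evaluate it at $\hat a+\lambda(a-\hat a)$, use the minimality of $\hat a$, and let $\lambda\downarrow0$. This gives
\[
H_b(a)\ge\Phi(b)+b_n(a_n-\hat a_n)^2 .
\]
Let $b'$ be obtained by adding $t>0$ to $b_n$. Then
\[
\Phi(b')-\Phi(b)\ge\min_{x\in\mathbb R}\big[b_n(x-\hat a_n)^2+t(1-x)^2\big]=\frac{tb_n}{t+b_n}(1-\hat a_n)^2 .
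\]
Comparing with \eqref{ekeland} and letting $t\downarrow0$, we find $1-\hat a_n\le\gamma/3$. This holds for every $n$, so
\[
\Phi(b)\ge\rho(X+\hat a_N^2)\ge\rho(X)+1-2\gamma/3,
\]
contrary to \eqref{upper}.

\emph{Step 3.} Put $S=2+\sum_nb_n$. Split $[0,1]$ into Borel sets $U_+,U_-$ of measure $1/(2S)$ each, $U_0$ of measure $1/S$, and $U_n$ of measure $b_n/S$ for $n\ge1$. Define a signal and an observation by
\[
(\xi,Y)(\omega,u)=\begin{cases}
(\pm\sqrt{X(\omega)},\,0),&u\in U_\pm,\\
(0,\,N(\omega)),&u\in U_0,\\
(1,\,n),&u\in U_n,\ n\ge1.
\end{cases}
\]
Let $\mathcal C=\sigma(Y)$. A bounded estimator has the form $a_Y$, and
\[
S\,\tilde\rho[(\xi-a_Y)^2]=a_0^2+\rho(X+a_N^2)+\sum_{n\ge1}b_n(1-a_n)^2 .
\]
Setting $a_0=0$ and projecting the other $a_n$ onto $[0,1]$ does not increase this expression. A solution would therefore minimize $H_b$, which is impossible.
\end{proof}

\subsection{Uniqueness}

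\begin{theorem}\label{unique}
Let $\rho$ be any sublinear operator. If it is strictly positive, every problem for $\tilde\rho$ with $\alpha<\infty$ has at most one solution. Otherwise some problem for $\tilde\rho$, with $\xi$ bounded and $\mathcal C$ generated by one event, has two distinct bounded solutions.
\end{theorem}

\begin{proof}
In the first case, Lemma \ref{inherit} allows us to write $\rho$ for $\tilde\rho$. Let $\eta\pm h$ be two solutions. By sublinearity and \eqref{increment},
\[
\alpha\ge\rho[(\xi-\eta)^2+h^2]\ge\alpha+\epsilon v(h^2>\epsilon).
\]
Thus $\{h^2>\epsilon\}$ is polar and $\rho(h^2)\le\epsilon$, for every $\epsilon>0$.

In the second case, take $A$ with $V(A)>0=v(A)$, so that $\rho(I_{A^c})=1$. Let $\xi=sI_{A^c}$ and $\mathcal C=\sigma(A)$. By \eqref{coin}, $J(\eta)=\rho(I_{A^c}+\eta^2)\ge1$, with equality for $\eta=0$ and for $\eta=I_A$.
\end{proof}

\begin{theorem}\label{main}
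For any sublinear operator $\rho$, the following are equivalent.

(i) $\rho$ is continuous from below and strictly positive.

(ii) Problem \ref{problem} for $\tilde\rho$ has exactly one solution for every bounded $\xi$ and every discrete $\mathcal C$.

\noindent If $\rho$ satisfies (R), they are also equivalent to

(iii) Problem \ref{problem} for $\tilde\rho$, and hence for $\rho$, has exactly one solution for every $\mathcal C$ and every measurable $\xi$ with $\alpha<\infty$.

\noindent Under (R) and (i), each of these solutions satisfies \eqref{quadratic}.
\end{theorem}

\begin{proof}
Theorems \ref{below} and \ref{unique} give the first equivalence. Under (R), Lemma \ref{inherit} and Theorem \ref{growth} show that (i) implies (iii) and \eqref{quadratic}. Finally, (iii) contains (ii).
\end{proof}

For atomless probabilities no noise is needed. The family in the next theorem is not assumed to be convex, closed or dominated.

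\begin{theorem}\label{atomless}
Let $\rho$ be the upper expectation of a family $\mathcal P$ of atomless probabilities. The following are equivalent.

(i) $\sup_{P\in\mathcal P}P(A)>0$ implies $\inf_{P\in\mathcal P}P(A)>0$.

(ii) Every problem for $\rho$ with $\alpha<\infty$ has exactly one solution.

(iii) Every problem for $\rho$ with $\xi$ bounded and $\mathcal C$ generated by one event has at most one solution.
\end{theorem}

\begin{proof}
An upper expectation is continuous from below and satisfies (R). So (i) implies (ii) by Theorem \ref{growth}, and (ii) contains (iii).

Suppose that $A$ is nonpolar and $P_n(A)\to0$ with $P_n\in\mathcal P$. The probability $\mu=\sum_n2^{-n}P_n$ is atomless. Let $f_n=dP_n/d\mu$. By Theorem \ref{split}(a), after passing to a subsequence there are disjoint events $E_n$ such that $f_nI_{E_n^c}$ converges weakly in $L^1(\mu)$ to some $f$. Let $E_0$ be the complement of their union. Theorem \ref{split}(b), applied on each $E_n$, gives a measurable $\zeta:\Omega\to\{-1,1\}$ with
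\[
\int_{E_n}\zeta f\,d\mu=0\quad(n\ge0),\qquad\int_{E_n}\zeta f_n\,d\mu=0\quad(n\ge1).
\]
Hence $E_{P_n}[\zeta]=\int\zeta f_nI_{E_n^c}\,d\mu\to\int\zeta f\,d\mu=0$.

Take $\xi=\zeta I_{A^c}$ and $\mathcal C=\sigma(A)$. For $\eta=aI_A+bI_{A^c}$ we have $E_{P_n}[(\xi-\eta)^2]\to1+b^2$, so $\alpha\ge1$. Both $\eta=0$ and $\eta=I_A$ have risk at most $1$. Thus (iii) fails.
\end{proof}

\begin{remark}
By Remark \ref{proper}, Theorem \ref{growth} contains \cite[Theorem 3.6]{JS}. The operators in \cite{JKS} are also strictly positive upper expectations. For them, Theorem \ref{growth} removes stability and replaces $\xi\in L^{4+2\epsilon}$ by $\alpha<\infty$. We minimize over all measurable estimators, and we do not assert the $L^{2+\epsilon}$ integrability obtained in \cite{JKS} under the stronger assumptions.
\end{remark}

\section{Characterizations of domination and of continuity from above}

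\subsection{Domination}

We now ask for existence alone, with arbitrary $\mathcal C$. We first construct one obstruction, and then embed it in every non-dominated analytic family.

Let $E=[0,1]^{\mathbb N}$ with the product topology. Let $\Theta$ be the compact set of all $\theta=(x_i,y^i)_{i=1}^3\in([-2,2]\times E)^3$ such that
\begin{equation}\label{theta}
\frac13\sum_{i=1}^3(x_i-y^i_n)^2\le1+\frac1n\qquad\text{for all }n\in\mathbb N.
\end{equation}
For $f:E\to\mathbb R$ put $r_f(\theta)=\frac13\sum_i(x_i-f(y^i))^2$.

\begin{lemma}\label{noborel}
There is no Borel function $f:E\to\mathbb R$ with $r_f\le1$ on $\Theta$.
\end{lemma}

\begin{proof}
Suppose that $f$ is such a function. Let $c\in[0,1]$, and let $y\in E$ satisfy $|y_n-c|\le1/(3n)$ for all $n$. Three copies of $(c+1,y)$ form a point of $\Theta$, and so do three copies of $(c-1,y)$. Hence $|c\pm1-f(y)|\le1$, that is,
\begin{equation}\label{limit}
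f(y)=c.
\end{equation}

Next let $y,z\in E$ satisfy $y_n+z_n\le t\le1/2$ for all $n$. Take
\[
(y^1,y^2,y^3)=(y,z,y+z),\qquad(x_1,x_2,x_3)=(a,a,-a),\qquad a=\pm\sqrt{1-t^2}.
\]
The cross terms in \eqref{theta} cancel, so its left side is at most $a^2+t^2=1$. Thus $r_f\le1$ at both points, which implies
\[
3a^2-2a\big(f(y)+f(z)-f(y+z)\big)\le3
\]
for both signs of $a$. Consequently
\begin{equation}\label{almost}
|f(y)+f(z)-f(y+z)|\le\frac{3t^2}{2\sqrt{1-t^2}}\le2t^2 .
\end{equation}

We remove the error by rescaling, in the manner of Hyers \cite{Hy}. For $S\subset\mathbb N$ and $k\ge1$ put $m_k(S)=2^kf(2^{-k}I_S)$. With $y=z=2^{-k-1}I_S$, inequality \eqref{almost} gives $|m_{k+1}-m_k|\le2^{1-k}$. So $m_k$ converges to a real Borel function $m$ on $\{0,1\}^{\mathbb N}$. For disjoint $S,S'$, the same inequality gives
\[
|m_k(S)+m_k(S')-m_k(S\cup S')|\le2^{1-k},
\]
so $m$ is finitely additive. By \eqref{limit}, $m(\mathbb N)=1$ and $m$ vanishes on finite sets.

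It is classical that no such $m$ is Borel, and we recall the argument. Finite changes of $S$ do not affect $m(S)$. By Theorem \ref{category}(a), $m$ equals a constant $c$ on a comeagre set $G$. For $q\in\{2,3\}$, the maps $w\mapsto w^{-1}(j)$ from $\{1,\dots,q\}^{\mathbb N}$ to $\{0,1\}^{\mathbb N}$ are continuous and open. The preimages of $G$ are therefore comeagre, and $\mathbb N$ can be partitioned into $q$ members of $G$. This gives both $2c=1$ and $3c=1$.
\end{proof}

The first two steps of the next proof are familiar from the theory of thin sets for capacities and $\sigma$-ideals; see \cite{KLW}.

\begin{lemma}\label{embed}
Let $\Omega$ be Polish with its Borel $\sigma$-algebra. Let $\mathcal P$ be a non-dominated family of probabilities which is analytic in the weak topology, and fix $\theta_*\in\Theta$. There is a Borel map $\vartheta:\Omega\to\Theta$ such that for each $\theta\in\Theta$, some $P\in\mathcal P$ satisfies
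\[
P(\vartheta=\theta)>0,\qquad P(\vartheta\in\{\theta,\theta_*\})=1 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} There are uncountably many disjoint nonpolar Borel sets. Suppose not. For $P\in\mathcal P$, take a maximal disjoint family of nonpolar $P$-null sets, and let $S_P$ be the complement of its union. Then $P(S_P)=1$, and all $P$-null subsets of $S_P$ are polar. Next take a maximal disjoint family of nonpolar sets $D_j$, each contained in some $S_{P_j}$. This family is countable, and the complement of its union is polar by maximality. A mixture of the $P_j$ with positive weights then dominates $\mathcal P$, a contradiction.

\emph{Step 2.} Let $g:\mathbb N^{\mathbb N}\to\mathcal P$ be a continuous surjection. Let $\mathcal K$ be the Polish space of nonempty compact subsets of $\Omega$. By Step 1 and inner regularity, for some $\gamma>0$ the set
\[
Z=\{(z,K)\in\mathbb N^{\mathbb N}\times\mathcal K:g(z)(K)\ge\gamma\}
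\]
has an uncountable subset $Z_0$ whose members have pairwise disjoint compact components. Deleting countably many points, we may assume that $Z_0$ has no isolated points. The portmanteau theorem, applied to closed neighbourhoods of $K$, shows that $Z$ is closed.

Disjointness is an open relation on $\mathcal K$. Hence any open $W\subset Z$ meeting $Z_0$ contains the closures of two arbitrarily small open sets $W_0,W_1$ meeting $Z_0$, such that the compact components of points of $W_0$ are disjoint from those of points of $W_1$. Iteration gives a continuous map $t\mapsto(P_t,K_t)$ on $\{0,1\}^{\mathbb N}$ with $P_t\in\mathcal P$, $P_t(K_t)\ge\gamma$, and pairwise disjoint $K_t$. The union of the $K_t$ is compact. The map $\phi$ on this union which equals $t$ on $K_t$ has a closed graph, so it is continuous.

\emph{Step 3.} We discard indices so that $P_t$ does not charge the union of the other $K_{t'}$. Define a Borel kernel on $\{0,1\}^{\mathbb N}$ by
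\[
Q_t(B)=P_t\big(\phi^{-1}(B\setminus\{t\})\big).
\]
The Borel set $\{(t,t'):Q_t(\{t'\})>0\}$ misses the diagonal and has countable vertical sections. By Theorem \ref{category}(b)--(d), there is a Cantor set $C_0$ with two properties: $Q_t(\{t'\})=0$ for all $t,t'\in C_0$, and $t\mapsto Q_t(W)$ is continuous on $C_0$ for each cylinder $W$.

Let $[t'|n]$ be the cylinder of length $n$ containing $t'$. Dini's theorem on $C_0\times C_0$ gives
\[
\delta_n:=\sup_{t,t'\in C_0}Q_t([t'|n])\downarrow0 .
\]
Choose increasing $n_k$ with $\delta_{n_k}\le4^{-k}$. By postponing the $(k+1)$st splitting until after level $n_k$, we obtain a Cantor set $C\subset C_0$ which meets at most $2^k$ cylinders of length $n_k$, for every $k$. Then $Q_t(C)=0$ for all $t\in C$.

Finally, take a continuous surjection $\psi:C\to\Theta$. Put $\vartheta=\psi\circ\phi$ on $\phi^{-1}(C)$ and $\vartheta=\theta_*$ elsewhere. If $\theta=\psi(t)$, then $P_t$ has the required properties.
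\end{proof}

\begin{theorem}\label{domination}
Assume either that $\rho$ is defined on some $L^\infty(P_0)$, or that it is the upper expectation of an analytic family of Borel probabilities on a Polish space. The following are equivalent.

(i) $\rho$ is the upper expectation of a dominated family.

(ii) Problem \ref{problem} for $\tilde\rho$ has a solution for every $\mathcal C$ and every $\xi$ with $\alpha<\infty$.

(iii) Problem \ref{problem} for $\tilde\rho$ has a solution for every countably generated $\mathcal C$ and every bounded $\xi$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). We adapt the argument of \cite[Theorem 3.2]{JS} to unbounded signals. The family representing $\tilde\rho$ is dominated. By Theorem \ref{rep}(a), there is a probability $\mu$ with $E_\mu\le\tilde\rho$ whose null sets are polar. For a minimizing sequence of finite risk, $\eta_n-\eta_1$ is bounded in $L^2(\mu)$. By weak compactness and Mazur's lemma, suitable $\eta_n'\in\operatorname{conv}\{\eta_k:k\ge n\}$ converge $\mu$-almost surely to an estimator. They form a minimizing sequence by convexity, and Fatou's inequality shows that the limit is a solution.

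(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). If $\rho$ is defined on $L^\infty(P_0)$, apply Theorems \ref{below} and \ref{rep}(b). In the other case, suppose that the analytic family is not dominated. Let $\theta_*$ be given by $y^1=y^2=y^3=0$ and $(x_1,x_2,x_3)=(\sqrt{3/2},-\sqrt{3/2},0)$. Then
\begin{equation}\label{default}
r_f(\theta_*)=1+f(0)^2\ge1\qquad\text{for every }f.
\end{equation}
Take $\vartheta$ from Lemma \ref{embed}. For $u$ in the $i$th third of $[0,1]$, let $(\xi,Y)(\omega,u)$ be the $i$th pair of $\vartheta(\omega)$. Put $\mathcal C=\sigma(Y)$. The bounded estimators are the functions $f(Y)$ with $f$ bounded and Borel, and
\[
\tilde\rho[(\xi-f(Y))^2]=\rho(r_f\circ\vartheta).
\]
The choices $f(y)=y_n$ show that $\alpha\le1$. If $f(Y)$ were a solution, then $E_P[r_f\circ\vartheta]\le1$ for every $P$ in the family. Lemma \ref{embed} and \eqref{default} would give $r_f\le1$ on $\Theta$, contrary to Lemma \ref{noborel}.
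\end{proof}

\subsection{Continuity from above}

Call a problem with bounded $\xi$ \emph{well posed} if it has a solution $\hat\eta$ such that $\rho[(\eta_n-\hat\eta)^2]\to0$ for every uniformly bounded minimizing sequence $(\eta_n)$.

\begin{theorem}\label{wellposed}
A sublinear operator $\rho$ is continuous from above and proper if and only if Problem \ref{problem} for $\tilde\rho$ is well posed for every $\mathcal C$ and every bounded $\xi$.
\end{theorem}

\begin{proof}
$\Rightarrow$ By Remark \ref{proper} and Lemma \ref{inherit}, Theorem \ref{growth} applies to $\tilde\rho$. We may take $\hat\eta$ bounded. By \eqref{quadratic}, every subsequence of a uniformly bounded minimizing sequence has a further subsequence converging to $\hat\eta$ outside a polar set. Along it, $\sup_{k\ge n}(\eta_k-\hat\eta)^2$ is bounded and decreases to zero outside that set. Continuity from above of $\tilde\rho$ gives the assertion.

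$\Leftarrow$ By Theorems \ref{below} and \ref{unique}, $\rho$ is continuous from below and strictly positive. Suppose that it is not continuous from above. Then there are $1\ge X_n\downarrow0$ and $\gamma>0$ with $\rho(X_n)>2\gamma$. The sets $T_n=\{X_n>\gamma\}$ decrease to $\emptyset$, and $V(T_n)>\gamma$. Since $V(T_n\setminus T_k)\uparrow V(T_n)$ as $k\to\infty$, there are disjoint events $E_n$ with $V(E_n)>\gamma$.

We choose indices $n_k$ and infinite sets $M_k$ recursively, starting with $M_0=\mathbb N$. Pick $n_k\in M_{k-1}$ and put $m_k=1-\sum_{j\le k}I_{E_{n_j}}$. Take a linear $L_k\le\rho$ with $L_k(m_k)=\rho(m_k)$. Split $M_{k-1}\setminus\{n_k\}$ into $k$ infinite sets. For one of them, which we call $M_k$, the functional $L_k$ gives mass at most $1/k$ to $\bigcup_{n\in M_k}E_n$.

Let $m=\lim_km_k$. Since $n_j\in M_k$ for all $j>k$,
\[
\rho(m)\ge L_k(m)\ge\rho(m_k)-1/k .
\]
Take $\xi=s\sqrt m$, and let $\mathcal C$ be generated by the coordinate $\omega$. By \eqref{coin}, $0$ is a solution and $\alpha=\rho(m)$. The estimators $\eta_k=I_{E_{n_{k+1}}}$ satisfy $m+\eta_k^2\le m_k$, so they form a minimizing sequence. But $\rho(\eta_k^2)>\gamma$, which contradicts well-posedness. Thus $\rho$ is continuous from above, and it is proper by Remark \ref{proper}.
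\end{proof}

\section{Examples and the $G$-expectation}

The first example shows that our hypotheses are strictly weaker than those of \cite{JS,JKS}.

\begin{example}
Let $P_0$ be atomless, $0<\epsilon<1$, and
\[
\rho(X)=(1-\epsilon)E_{P_0}[X]+\epsilon\operatorname*{ess\,sup}X .
\]
This operator is continuous from below, satisfies (R) and is strictly positive, so Theorem \ref{main}(iii) holds. It is not continuous from above, because $V(A)\ge\epsilon$ whenever $P_0(A)>0$.
\end{example}

The next two examples show that the noise cannot simply be omitted from Theorems \ref{below}, \ref{unique} and \ref{domination}.

\begin{example}
Let $\rho$ be the limit along a free ultrafilter on $\mathbb N$. It is not continuous from below, but every bounded $\xi$ has the constant $\rho(\xi)$ as an estimator of risk zero.

Let $\rho$ be the maximum on a two-point space. It is not strictly positive, but every problem for $\rho$ has exactly one solution. So the atomless assumption in Theorem \ref{atomless} cannot be omitted either.
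\end{example}

\begin{example}
Let each member of $\mathcal P$ be a convex combination of two Dirac measures. Then every bounded $\xi$ has a minimum mean square estimator for every $\mathcal C$, whether or not $\mathcal P$ is dominated. Indeed, for a uniformly bounded minimizing sequence put
\[
\hat\eta=\tfrac12\big(\limsup_n\eta_n+\liminf_n\eta_n\big).
\]
Let $P=p\delta_\omega+(1-p)\delta_{\omega'}\in\mathcal P$, and let $D$ be the convex hull of the cluster points of $(\eta_n(\omega),\eta_n(\omega'))$. All $(a,a')\in D$ satisfy
\[
p(\xi(\omega)-a)^2+(1-p)(\xi(\omega')-a')^2\le\alpha .
\]
The point $(\hat\eta(\omega),\hat\eta(\omega'))$ is the centre of the smallest axis-parallel rectangle containing $D$, and this centre belongs to $D$. This is clear if the rectangle is degenerate. Otherwise normalize it to $[-1,1]^2$. If $0\notin D$, some linear form $ca+c'a'$ is positive on $D$, say with $|c|\ge|c'|$. This fails at a point of $D$ with $a=-\operatorname{sgn}c$. Hence $J(\hat\eta)\le\alpha$.

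The counterexample for analytic families in Theorem \ref{domination} uses only three equally likely values of the noise. Applying the above to the Dirac measures on $[0,1]$, each multiplied by a fair coin, we see that two values do not suffice.
\end{example}

Peng's $G$-expectation contains a noise of its own, so no enlargement is needed for it. Let $\Omega$ be the space of continuous real paths on $[0,2]$ starting at $0$, with canonical process $B$, and let $0<\underline\sigma<\overline\sigma<\infty$. Let $\mathcal P_G$ consist of the laws of $\int_0^\cdot\sigma_t\,dW_t$, where $W$ is a Brownian motion and $\sigma$ is progressively measurable with values in $[\underline\sigma,\overline\sigma]$. Following \cite{DHP}, the $G$-expectation on Borel functions is the upper expectation $\rho_G$ of $\mathcal P_G$.

\begin{proposition}
There are a bounded Borel $\xi$ and a countably generated sub $\sigma$-algebra $\mathcal C$ of the Borel sets for which Problem \ref{problem} for $\rho_G$ has no solution.
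\end{proposition}

\begin{proof}
Let $q_t$ be the upper limit of the sums of squared increments of $B$ over the dyadic partitions of $[0,t]$. It is Borel. Under each $P\in\mathcal P_G$, the $n$th sum has mean square error $O(2^{-n})$ as an approximation of $\langle B\rangle_t$, so $q_t=\langle B\rangle_t$ almost surely. Put
\[
\tau=2\wedge\inf\{t\in\mathbb Q\cap[1,2]:q_t\ge q_1+\underline\sigma^2\}.
\]
Almost surely, $\tau$ is the stopping time at which $\langle B\rangle_\tau-\langle B\rangle_1=\underline\sigma^2$. Optional stopping of the bounded martingale $\exp(i\lambda B_t+\lambda^2\langle B\rangle_t/2)$ gives
\[
E_P\big[e^{i\lambda(B_\tau-B_1)}\mid B_t,\ t\le1\big]=e^{-\lambda^2\underline\sigma^2/2}.
\]
Let $U$ be the standard normal distribution function evaluated at $(B_\tau-B_1)/\underline\sigma$. Under every $P\in\mathcal P_G$, it is uniform and independent of $q_1$.

Let $\bar q$ be the projection of $q_1$ onto $\Sigma=[\underline\sigma^2,\overline\sigma^2]$, and put $T=(\bar q,U)$. A constant volatility makes $\bar q$ equal to any prescribed point of $\Sigma$. Therefore
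\[
\rho_G(X\circ T)=\sup_{q\in\Sigma}\int_0^1X(q,u)\,du
\]
for all bounded Borel $X$. The right side is the noisy extension of the upper expectation of the Dirac measures on $\Sigma$, a compact non-dominated family. By Theorem \ref{domination}, some problem for it, with bounded $\xi'$ and countably generated $\mathcal C'$, has no solution. Every $T^{-1}\mathcal C'$-measurable function has the form $\eta\circ T$ with $\eta$ being $\mathcal C'$-measurable. So $\xi=\xi'\circ T$ and $\mathcal C=T^{-1}\mathcal C'$ are as required.
\end{proof}

\begin{remark}
The nonexistence results concern $\mathcal C$-measurable estimators, as in \cite{JS}. We make no claim about the universal completion of $\mathcal C$. We do not know whether (R) can be removed from Theorem \ref{main}(iii).
\end{remark}

\appendix

\section{Some basic results}

\begin{theorem}[Mazur--Orlicz; see \cite{Si}]\label{MO}
Let $p$ be a real sublinear functional on a real vector space and $K$ a nonempty convex subset. There is a linear $L\le p$ with $\inf_KL=\inf_Kp$.
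\end{theorem}

\begin{theorem}[Ekeland \cite{Ek}]\label{Ek}
Let $\Phi$ be a continuous real function, bounded above, on a complete metric space with metric $d$. For every $\epsilon>0$ there is a point $b$ with $\Phi(b')\le\Phi(b)+\epsilon d(b,b')$ for all $b'$.
\end{theorem}

\begin{theorem}\label{split}
Let $\mu$ be a probability.

(a) (Subsequence splitting and Dunford--Pettis; see \cite[Section 5.2]{AK}.) Every bounded sequence in $L^1(\mu)$ has a subsequence $(f_n)$ for which there are disjoint events $E_n$ such that $f_nI_{E_n^c}$ converges weakly.

(b) (Lyapunov; see \cite[Theorem 5.5]{Ru}.) If $\mu$ is atomless, $f,g\in L^1(\mu)$ and $A$ is an event, then some event $A'\subset A$ carries exactly half of both $\int_Af\,d\mu$ and $\int_Ag\,d\mu$.
\end{theorem}

\begin{theorem}\label{rep}
(a) (\cite{HS}.) A dominated family has a countable convex combination with respect to which all its members are absolutely continuous.

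(b) (\cite{De}.) A sublinear operator defined on $L^\infty(P_0)$ and continuous from below is the upper expectation of a family of probabilities absolutely continuous with respect to $P_0$.
\end{theorem}

\begin{theorem}[{See \cite[Sections 8 and 19]{Ke}}]\label{category}
Let $D=\{0,1\}^{\mathbb N}$.

(a) A real Borel function on $D$ that is invariant under finite changes of coordinates is constant on a comeagre set.

(b) Countably many real Borel functions on $D$ have continuous restrictions to a common dense $G_\delta$ set.

(c) (Kuratowski--Ulam.) A Borel subset of $D^2$ with meagre vertical sections is meagre.

(d) (Mycielski.) If $G\subset D$ is comeagre and $R\subset D^2$ is meagre, there is a Cantor set $C\subset G$ with $(t,t')\notin R$ for all distinct $t,t'\in C$.
\end{theorem}

\end{document}
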